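# Heavy Tails of Optimal Play in Partially Observable Stochastic Shortest-Path Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable stochastic shortest-path game (POSSPG), an imperfectly informed agent minimizes the expected cost of reaching a goal against a perfectly informed adversary. We ask what an optimal strategy guarantees about the time to reach the goal, beyond its mean. If the adversary is absent or the state is visible, this time can be given a geometric tail at no cost. For the combination we show that: (1) in a game with two non-goal states, every optimal strategy has worst-case tail $\Theta(1/t)$ and infinite variance, and Markov's inequality remains tight under other objectives; (2) in the same game, for every discount factor below one, every optimal discounted strategy can be made to miss the goal forever; (3) if the adversary cannot change which transitions are possible, the tail is $O(t^{-\kappa})$ for some $\kappa>1$, and every such exponent occurs; and (4) the best $p$-th moment of an $\varepsilon$-optimal strategy is $\Theta(\log^{p-1}(1/\varepsilon))$ in the worst case.

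## 1 Introduction

The stochastic shortest-path problem [Bertsekas and Tsitsiklis, 1991] asks for a plan that reaches a goal at least expected cost. It has been extended to hidden states (Goal-POMDPs [Horák *et al.*, 2018]) and to adversaries [Patek and Bertsekas, 1999]. Tomášek *et al.* [2021] combined the two extensions in POSSPGs, with the aim of finding robust plans. They approximate the value by depth-limited *$k$-cutoff games*, and they compare this with solving a discounted one-sided game [Horák *et al.*, 2017] whose discount factor $\gamma$ is close to 1.

That analysis concerns the expected cost. An agent who executes a plan also needs to know how likely it is to be still running after $t$ stages. Markov's inequality, which underlies the depth bound of Tomášek *et al.*, gives $O(1/t)$. One would expect much more. The model assumes that uniformly random play has finite cost from every state, so the agent can finish at a geometric rate whenever it wishes.

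We show that optimality can forbid it to do so. A single small game has no optimal strategy with finite worst-case variance. Its discounted versions have no optimal strategy that is *proper*, meaning that it reaches the goal almost surely against every adversary. We then determine the possible tail exponents in *graph-preserving* games, where the adversary changes transition probabilities but not their supports. This restriction is common for robust POMDPs [Galesloot *et al.*, 2024]. Table 1 summarizes the results.

| Class | Worst-case tail of optimal play | Discounted solutions, $\gamma$ near 1 |
|---|---|---|
| No adversary, or visible state | geometric | proper |
| Graph-preserving | $O(t^{-\kappa})$ for some $\kappa>1$; every $\kappa>1$ occurs | may all be improper |
| General | $O(1/t)$, and this is tight | may all be improper |

*Table 1: The first row holds for suitably chosen optimal strategies. The examples in the other rows concern all optimal strategies.*

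Other failures of discounting are known for long-run averages. Blackwell-optimal policies exist in finite MDPs [Blackwell, 1962] but need not exist in robust MDPs [Grand-Clément *et al.*, 2023]. Stationary strategies, including the discounted solutions, are worthless for the maximizer in the Big Match [Blackwell and Ferguson, 1968]. With hidden states, normalized discounted values may fail to converge [Ziliotto, 2016]. In a POSSPG, by contrast, discounted values converge at rate $O(1-\gamma)$ and equilibrium play ends geometrically fast. The failure appears only when the adversary departs from equilibrium. We are not aware of earlier results on it.

## 2 Partially Observable Stochastic Shortest-Path Games (POSSPGs)

We use the finite model $G=\langle S,A_1,A_2,O,T,R,b_{\text{init}},S_G\rangle$ of Tomášek *et al.* [2021]. The first state is drawn from $b_{\text{init}}$. In each stage the players act simultaneously, and an observation and a new state are drawn from $T(\cdot\mid s,a_1,a_2)$. The agent (P1) sees only its own actions and observations, which form the *public history*. The adversary (P2) sees the entire past. Play ends, and P1 is told so, when a state of $S_G$ is entered. Let $N\le\infty$ be the number of stages played.

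We use costs $-R$, scaled to lie in $[1,c_{\max}]$ outside $S_G$. The uniform strategy of P1 is assumed to have finite cost. Fix $U\ge2$ that bounds this cost from every state and against every adversary.

Let $c_t$ be the cost of stage $t$. For behavioral strategies $\sigma$ of P1 and $\tau$ of P2, and $\gamma\in(0,1]$, put
$$J_\gamma(\sigma,\tau)=\mathbb E_{\sigma,\tau}\Big[\sum_{t\ge1}\gamma^{t-1}c_t\Big],\qquad V_\gamma=\inf_\sigma\sup_\tau J_\gamma(\sigma,\tau).$$
A strategy attaining the infimum is *$\gamma$-optimal*. We omit $\gamma$ when it equals 1, and we call $\sigma$ *$\varepsilon$-optimal* if $\sup_\tau J(\sigma,\tau)\le V+\varepsilon$. By Kuhn's theorem we may also use mixtures of strategies. The *worst-case tail* of $\sigma$ is
$$F_\sigma(t)=\sup_\tau\mathbb P_{\sigma,\tau}[N>t].$$

### 2.1 When Tails Are Geometric

The facts in this subsection follow from standard arguments, which we include for completeness.

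**Proposition 1.** *For every $\gamma\in(0,1]$, P1 has a best response to every $\tau$, and $J_\gamma$ has a saddle point.*

*Proof.* The strategy spaces are compact in the product topology, and the discounted cost $J^k$ of the first $k$ stages is continuous. Hence $J_\gamma=\sup_kJ^k$ is lower semicontinuous, and best responses exist. Let $v(\tau)$ be their cost. Then
$$v(\tau)=\inf_{\sigma,k}\big(J^k(\sigma,\tau)+\gamma^kU\,\mathbb P_{\sigma,\tau}[N>k]\big).$$
Indeed, P1 may switch to uniform play after $k$ stages, and for a best response the last term tends to 0. So $v$ is upper semicontinuous and has a maximizer $\tau^*$.

The finite game $J^k$ has value at most $v(\tau^*)$. Any limit point $\sigma^*$ of optimal strategies of P1 in these games satisfies $J^j(\sigma^*,\tau)\le v(\tau^*)$ for all $j$ and $\tau$. Thus $(\sigma^*,\tau^*)$ is a saddle point. □

Every $\gamma$-optimal strategy and $\tau^*$ are therefore best responses to each other. The next estimate uses an idea familiar from relaxed dynamic programming [Lincoln and Rantzer, 2006]. Put $\theta_\gamma=(1-1/U)/\gamma$.

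**Lemma 1.** *Let $\gamma>1-1/U$ and let $\sigma$ be a best response to $\tau$. Let $h$ be a public history of length $t$ with positive probability, and put $Y_j=\mathbb E[\sum_{i\ge1}\gamma^{i-1}c_{t+j+i}\mid h]$. Then*
$$\mathbb P[N>t+j\mid h]\le Y_j\le U\theta_\gamma^{\,j}.$$

*Proof.* P1 cannot gain by switching to uniform play $j$ stages after $h$, so $Y_j\le U\,\mathbb P[N>t+j\mid h]$. Each stage costs at least 1, so $Y_j\ge\mathbb P[N>t+j\mid h]+\gamma Y_{j+1}$. Together these give $Y_{j+1}\le\theta_\gamma Y_j$. □

**Proposition 2.** *Let $1-1/U<\gamma\le1$. If $|A_2|=1$, every $\gamma$-optimal strategy has $F_\sigma(t)\le U\theta_\gamma^{\,t}$. If P1 always knows the state, some $\gamma$-optimal strategy does.*

*Proof.* The first claim is Lemma 1. For the second, take a stationary strategy that is optimal from every state. It exists for $\gamma<1$ [Shapley, 1953]. For $\gamma=1$, take a limit point of these strategies as $\gamma\to1$. Since $V_\gamma\le V$ from each state, all finite-horizon costs of the limit are at most $V$, so it is optimal.

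This strategy has continuation cost at most $U$ against every $\tau$. The computation in Lemma 1 therefore applies to every $\tau$. □

## 3 Heavy Tails in POSSPGs

### 3.1 The Two-Room Game

A target is in room $\mathsf R$ with probability $\beta>0$ and in room $\mathsf L$ otherwise. It never changes rooms. P1 can *wait* (keep searching $\mathsf L$) or *check* (search $\mathsf R$). P2 can stay quiet (action 0) or make a noise (action 1). Every stage costs 1.

| State | P1 waits | P1 checks |
|---|---|---|
| $\mathsf L$ | Play ends with probability $3/4$. Otherwise P1 observes a fair random bit. | P1 observes 0. |
| $\mathsf R$, quiet | P1 observes 0. | Play ends. |
| $\mathsf R$, noise | Play ends with probability $1/2$. Otherwise P1 observes 1. | Play ends. |

Uniform play ends the game with probability at least $3/8$ per stage, so this is a POSSPG.

A check is wasted in $\mathsf L$. Its only purpose is to cap what P2 can earn in $\mathsf R$. An adversary who makes $n$ noises survives with probability $2^{-n}$, so P1 can then wait about $2^n$ stages without exceeding the cap. We will show that an optimal strategy must do so. It thereby offers P2 a St. Petersburg lottery.

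We treat many objectives at once. Let $\varphi$ be strictly increasing with $\varphi(0)=0$, and let $\varphi(\infty)$ be its limit. P1 minimizes $\sup_\tau\mathbb E[\varphi(N)]$, whose infimum we call $V_\varphi$. Put $w_t=\varphi(t+1)-\varphi(t)$ and assume only that
$$W:=\sum_{t\ge1}2^{1-t}w_t<\infty.$$
Since $\sum_{t\ge1}w_t>W>w_1$, we can choose $\ell\ge2$, and then $\beta$, such that
$$\Delta:=w_1+\dots+w_\ell-W>0,\qquad \xi:=6(1-\beta)8^{-\ell}-\beta>0.\tag{1}$$
In particular, $\beta<1/10$. If $\varphi$ is concave, then $W\le w_1+(w_2+w_3)/2$. Hence $\ell=3$ and $\beta=1/100$ satisfy (1) for *all* concave $\varphi$, with $\Delta\ge w_3$.

For a binary word $h$, let $n(h)$ be its number of ones. Given $\sigma$, let $x(h)$ be the product of the probabilities of waiting in stages $1,\dots,|h|+1$, when play continues with observations $h$. The function $x$ takes values in $[0,1]$ and does not increase when a word is extended. We call any such function a *plan*. Every plan arises from a strategy that checks at most once. Define
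$$g(x)=\sum_h8^{-|h|}w_{|h|+1}x(h),\qquad M(x)=\sup_{\omega\in\{0,1\}^{\mathbb N}}\ \sum_{t\ge1}w_t2^{-n(\omega_{\le t})}x(\omega_{<t}).$$

**Lemma 2.** *There is a constant $\Phi_0$ such that every strategy with plan $x$ has worst-case cost at least*
$$\Phi(x)=\Phi_0-\tfrac34(1-\beta)g(x)+\beta M(x),$$
*with equality if it checks at most once. An optimal strategy exists.*

*Proof.* We have $\mathbb E[\varphi(N)]=w_0+\sum_{t\ge1}w_t\mathbb P[N>t]$.

In $\mathsf L$, sample the fair bits and the actions of P1 as if every search failed. Given these actions, play survives $t$ stages with probability $4^{-i}$, where $i$ is the number of waits among them. All $t$ actions are waits with probability $X_t=2^{1-t}\sum_{|h|=t-1}x(h)$. Therefore
$$\mathbb P[N>t\mid\mathsf L]\ge4^{-t}X_t+4^{1-t}(1-X_t)=4^{1-t}-\tfrac34\sum_{|h|=t-1}8^{-|h|}x(h),$$
with equality if P1 never checks twice.

In $\mathsf R$, a continuing history is determined by the actions of P2. A pure strategy of P2 is thus a sequence $\omega$, and
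$$\mathbb P[N>t\mid\mathsf R]=2^{-n(\omega_{\le t})}x(\omega_{<t}).\tag{2}$$
Summing over $t$ gives the formula. The set of plans is compact, $g$ is continuous, $M$ is lower semicontinuous, and $\Phi(0)$ is finite. So the minimum is attained. □

### 3.2 Optimal Strategies

In the next two lemmas, $x$ is the plan of a strategy whose worst-case cost is at most $V_\varphi+\varepsilon$, where $\varepsilon\ge0$. No change of $x$ can then lower $\Phi$ by more than $\varepsilon$. We first show that the cap $M(x)$ is not too small.

**Lemma 3.** $M(x)\ge W+\Delta-\varepsilon/\xi$.

*Proof.* Let $D=\sum_{|h|<\ell}w_{|h|+1}(1-x(h))$, and raise $x$ to 1 on all words shorter than $\ell$. This increases $g$ by at least $8^{1-\ell}D$ and $M$ by at most $D$. It therefore lowers $\Phi$ by at least $\xi D$, so $D\le\varepsilon/\xi$. The all-zero sequence shows that $M(x)\ge w_1+\dots+w_\ell-D$. □

Call a word $h$ *affordable* if
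$$\sum_{j=0}^{|h|}w_{j+1}2^{-n(h_{\le j})}\le M(x).$$
Let $\delta(h)=x(h^-)-x(h)$, where $h^-$ is $h$ without its last letter, and $x(h^-)=1$ for the empty word. This is the probability of making the first check at $h$.

**Lemma 4.** *If $h$ is affordable, then $\delta(h)\le4\varepsilon\,8^{|h|}/w_{|h|+1}$.*

*Proof.* Write $t=|h|+1$ and $\delta=\delta(h)$, and assume $\delta>0$. For $o\in\{0,1\}$, put $a_o=\delta w_t2^{-n(ho)}$. Let $r_o$ be $M(x)$ minus the first $t$ terms of the series defining $M(x)$, taken along any sequence that starts with $ho$. By affordability, these terms would total at most $M(x)$ even if every value of $x$ in them were 1. Hence $r_o\ge a_o>0$.

Define a plan $x'$ by adding $\delta$ to $x(h)$ and, for each $o$, multiplying $x$ by $1-a_o/r_o$ on all words that start with $ho$. Along a sequence starting with $ho$, term $t$ grows by $a_o$. The later terms totalled at most $r_o$ and now total at most $r_o-a_o$. Other sequences are unaffected, so $M(x')\le M(x)$.

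Now let $h'=hu$, where the nonempty word $u$ starts with $o$. The sequence $h'00\cdots$ shows that $w_{|h'|+1}2^{-n(h')}x(h')\le r_o$. Thus
$$w_{|h'|+1}\big(x(h')-x'(h')\big)\le a_o2^{n(h')}\le\delta w_t2^{n(u)}.$$
Since $\sum_{|u|=j}2^{n(u)}=3^j$,
$$g(x')-g(x)\ge8^{-|h|}\delta w_t\Big(1-\sum_{j\ge1}(3/8)^j\Big)=\tfrac25\,8^{-|h|}\delta w_t.$$
Hence $\varepsilon\ge\frac3{10}(1-\beta)8^{-|h|}\delta w_t\ge\frac14\,8^{-|h|}\delta w_t$. □

It follows that Markov's inequality is tight, whichever objective is optimized.

**Theorem 1.** *Assume (1). Every strategy $\sigma$ that is optimal for $\varphi$ in the two-room game satisfies, for all $t\ge1$,*
$$\frac\beta2\min\Big\{1,\frac{\Delta}{\varphi(t+1)}\Big\}\le F_\sigma(t)\le\frac{V_\varphi}{\varphi(t+1)}.$$

*Proof.* The upper bound is Markov's inequality. For the lower bound, let $\omega^n$ consist of $n$ ones followed by zeros. We have
$$\sum_{j=0}^{t-1}w_{j+1}2^{-\min\{j,n\}}\le W+2^{-n}\varphi(t+1).\tag{3}$$
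If $2^{-n}\varphi(t+1)\le\Delta$, Lemma 3 with $\varepsilon=0$ shows that all prefixes of $\omega^n$ shorter than $t$ are affordable. Lemma 4 then gives
$$x(\omega^n_{<t})=1\qquad\text{whenever }2^{-n}\varphi(t+1)\le\Delta.\tag{4}$$
Take the least such $n\ge0$. By (2), $F_\sigma(t)\ge\beta2^{-n}$, which implies the claim. □

**Corollary 1.** *In the two-room game with $\beta=1/100$, there is a strategy $\hat\tau$ of P2 for which the following hold.*

1. *Every optimal strategy has $F_\sigma(t)\ge1/(200(t+1))$. Against $\hat\tau$ it has $\mathbb E[N^p]=\infty$ for all $p>1$.*
2. *For every $\gamma\in(0,1)$, every $\gamma$-optimal strategy has $\mathbb P[N=\infty]>0$ against $\hat\tau$.*
3. *If the probability of surviving a noise is raised from $1/2$ to any $q>1/2$, every strategy that was optimal now has infinite worst-case cost.*

*Proof.* Let $\hat\tau$ play $\omega^n$ with probability $1/((n+1)(n+2))$, for $n\ge0$.

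For $\varphi(t)=t$ we have $W=2$ and $\Delta=1$, so Theorem 1 gives the tail bound. By (2) and (4), $\mathbb P[N\ge2^n]\ge\beta2^{-n}$ against $\omega^n$. The $p$-th moment against $\hat\tau$ is therefore at least $\beta\sum_n2^{n(p-1)}/((n+1)(n+2))=\infty$. In the perturbed game, $\omega^n$ yields expected cost at least $\beta(2q)^n$, which is unbounded.

The discounted cost corresponds to $\varphi(t)=(1-\gamma^t)/(1-\gamma)$, which is concave and bounded. For large $n$, (4) holds for all $t$, so P1 never checks along $\omega^n$. □

Mixing $\hat\tau$ with a small weight into $\tau^*$ preserves the first two conclusions. They therefore hold against adversaries that are arbitrarily close to optimal.

## 4 Graph-Preserving Games

In the two-room game, P2 decides whether a noise is possible at all. We now remove this power. A game is *graph-preserving* if the support of $T(\cdot\mid s,a_1,a_2)$ never depends on $a_2$.

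### 4.1 Tail Exponents

**Theorem 2.** *For every graph-preserving POSSPG there is $\kappa>1$ such that every optimal strategy has $F_\sigma(t)=O(t^{-\kappa})$.*

*Proof.* Let $p_0\in(0,1)$ be a lower bound on all positive initial and transition probabilities. Let $\sigma$ be optimal. Consider a public history $h$ of length $t$ and a non-goal state $s$ that occur together with positive probability against some adversary. Let $\alpha(h,s)$ be the supremum, over adversaries, of the remaining cost of $\sigma$ from $(h,s)$.

Some state sequence is consistent with $h$ and ends in $s$. By graph preservation, each of its transitions has probability at least $p_0$ whatever P2 does. The action probabilities of P1 cancel when we condition on $h$, so
$$\mathbb P_{\sigma,\tau^*}[s\mid h]\ge p_0^{t+1}.$$
Since $\tau^*$ is a best response, it attains $\alpha(h,s)$. Splitting the remaining cost after $j$ stages and applying Lemma 1 gives
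$$\alpha(h,s)\le jc_{\max}+U(1-1/U)^j\,p_0^{-(t+1)}.$$
With $j=\lceil(t+1)U\ln(1/p_0)\rceil$, we obtain
$$\alpha(h,s)\le\Lambda(t+1),\qquad\Lambda=c_{\max}\big(U\ln(1/p_0)+1\big)+U.$$

Now fix any $\tau$ and put $r_t=\mathbb E_{\sigma,\tau}[(N-t)^+]$. Then $r_0\le U$ and
$$r_t\le\Lambda(t+1)\,\mathbb P[N>t]=\Lambda(t+1)(r_t-r_{t+1}).$$
Hence $r_t\le U\prod_{i=1}^t(1-\frac1{\Lambda i})\le U(t+1)^{-1/\Lambda}$. Since $\mathbb P[N>2t]\le r_t/t$, we may take $\kappa=1+1/\Lambda$. □

The last step is an elementary instance of the self-improvement of integrability in Gehring's lemma [Gehring, 1973]. No larger exponent holds for all games, even when P2 controls only one sensor probability.

**Theorem 3.** *For every $\kappa>1$ there is a graph-preserving POSSPG with four non-goal states in which every optimal strategy has $F_\sigma(t)=\Theta(t^{-\kappa})$.*

*Proof.* Three states $\mathsf A,\mathsf B,\mathsf C$ will store two counters in the belief of P1 and so dictate when it checks. In a fourth state $\mathsf E$, P2 can make the gaps between checks grow like a supercritical branching process.

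**The game.** Let $\mu=2^{-10}$. Choose an integer $m\ge2$ so large that $q=m^{-\kappa}$ and $\lambda=2m$ satisfy $q\le\mu^2$ and $q\lambda<1$. Put $u=1/(1-q\lambda)$. P1 waits or checks, and P2 chooses $\pi\in\{\mu^\lambda,1/2\}$. All probability not listed below goes to the goal.

| State | Wait, for each observation $o\in\{0,1\}$ | Check, observation 0 | Cost of wait | Cost of check |
|---|---|---|---|---|
| $\mathsf A$ | stay: $\mu$ | stay: $\mu$; to $\mathsf C$: $\mu$ | 1 | 2 |
| $\mathsf B$ | stay: $4\mu$ | none | 2 | 1 |
| $\mathsf C$ | stay: $\mu4^{-\lambda o}$ | to $\mathsf B$: $\mu/2$ | 1 | 1 |
| $\mathsf E$ | stay: $\pi$ if $o=1$, $1-\pi$ if $o=0$ | stay: $q$ | $(1-\pi)u+\pi$ | 1 |

The game is graph-preserving. A check ends it with probability at least $1/2$, so uniform play has finite cost. For integers $d,n\ge0$, define
$$f(d,n)=ud+qun+\frac{1+qu}{1-q}.$$
Choose $\zeta>0$ such that $\zeta\mu^{d+n}f(d,n)\le1/8$ for all $d,n$. Let $b_{\text{init}}$ be proportional to $(1,\frac12,1,\zeta\mu)$.

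Let $\tau^\circ$ always choose $\pi=\mu^\lambda$. Let $\sigma^\circ$ keep counters $(d,n)$, initially $(1,0)$, and act as follows.

- If $d\ge1$, it waits, observes $o$, and moves to $(d-1,n+\lambda o)$.
- If $d=0$, it checks and moves to $(n+1,0)$.

At each continuing public history under $(\sigma^\circ,\tau^\circ)$, the joint probabilities of that history and the four states have the form
$$\big(a,\ 2\cdot4^{-d}a,\ 4^{-n}a,\ e\big),\qquad e\le\zeta\mu^{d+n}a.\tag{5}$$
This follows by induction from the table. Every stage multiplies $a$ by $\mu$. It multiplies $e$ by at most $1$, $\mu^\lambda$ and $\mu^2$ for a wait with $o=0$, a wait with $o=1$, and a check, respectively.

**The strategy $\tau^\circ$ is a best response to $\sigma^\circ$.** P2 matters only if play starts in $\mathsf E$. We have
$$f(d,n)=u+f(d-1,n)=1+f(d-1,n+\lambda)\quad(d\ge1),$$
$$f(0,n)=1+qf(n+1,0).$$
So in $\mathsf E$, against any adversary, the cost incurred so far plus $f$ has constant expectation, where $f$ counts as 0 once play ends. Since $f\ge0$, the remaining cost is at most $f$. The strategy $\tau^\circ$ attains this bound. Indeed, by (5), the sum of $ef$ over histories of length $t$ is at most $(2\mu)^t$, which tends to 0.

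**The strategy $\sigma^\circ$ is the only best response to $\tau^\circ$.** Consider a history as in (5), and weight all costs by these probabilities. In the current stage, the costs of waiting and checking in $\mathsf A,\mathsf B,\mathsf C$ differ by $2\cdot4^{-d}a-a$. The action of $\sigma^\circ$ is therefore cheaper there by at least $a/2$.

The other costs of $\sigma^\circ$ from this history on are small. The first three states have total weight at most $4a$ and survive a stage with probability at most $8\mu$. Their later stages cost at most $64\mu a/(1-8\mu)<a/8$. State $\mathsf E$ costs at most $ef\le a/8$ in total.

A first deviation at this history thus loses at least $a/4$, whatever follows it. Summing over the first deviations of a pure strategy, and then averaging, proves the claim up to unreachable histories.

Hence $(\sigma^\circ,\tau^\circ)$ is a saddle point, and every optimal strategy agrees with $\sigma^\circ$ on the histories reachable against $\tau^\circ$. By graph preservation, no adversary can reach any others.

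**The tail.** Plays starting in $\mathsf A,\mathsf B,\mathsf C$ contribute at most $(8\mu)^t$. Suppose that play starts in $\mathsf E$ and P2 always chooses $\pi=1/2$. The numbers of waits between checks satisfy
$$d_0=1,\qquad d_{j+1}=1+\lambda\,\mathrm{Bin}(d_j,1/2).$$
We have $N=\sum_{j=0}^I(d_j+1)$, where $I$ is independent of the $d_j$ and $\mathbb P[I\ge j]=q^j$. Any other adversary can be coupled with this one so that no $d_j$ is larger. It therefore suffices to treat this adversary.

Clearly $\mathbb E[d_j]\ge m^j$. Fix $p\ge2$ with $p>\kappa$. Khintchine's inequality gives $\|\mathrm{Bin}(d,\frac12)-d/2\|_p=O(\sqrt d)$, so
$$\|d_{j+1}\|_p\le m\|d_j\|_p+O\big(\|d_j\|_p^{1/2}\big)\le m\|d_j\|_p\big(1+O(m^{-j/2})\big).$$
Thus $\|d_j\|_p=O(m^j)$.

By the Paley–Zygmund inequality, $\mathbb P[d_j\ge m^j/2]$ is bounded below by a positive constant. Taking the least $j$ with $m^j\ge2t$ gives $\mathbb P[N>t]=\Omega(q^j)=\Omega(t^{-\kappa})$. Markov's inequality for the $p$-th moment gives
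$$\mathbb P[N>t]\le\sum_{j\ge0}m^{-\kappa j}\min\{1,O(m^{pj}/t^p)\}=O(t^{-\kappa}).\qquad\square$$

### 4.2 Discounted Solutions

Graph preservation does not make discounting safe. In the next example, one stationary adversary defeats the discounted solutions for all large $\gamma$.

**Theorem 4.** *There is a graph-preserving POSSPG with two non-goal states, and a stationary strategy of P2, against which every $\gamma$-optimal strategy with $\gamma\in[1/2,1)$ has $\mathbb P[N=\infty]>0$.*

*Proof.* We keep the states $\mathsf L,\mathsf R$ and the action *check* of the two-room game. P2 chooses $\pi\in\{1/100,1/2\}$, and waiting changes as follows.

- In $\mathsf L$, it yields observation 1 with probability $2/3$, yields 0 with probability $1/12$, and otherwise ends play.
- In $\mathsf R$, it never ends play, yields 1 with probability $\pi$ and 0 otherwise, and costs $3-2\pi$.

All other costs are 1. The initial odds of $\mathsf R$ against $\mathsf L$ are $1/300$.

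Let $\sigma$ be $\gamma$-optimal. For a history $h$ with no check, let $\rho(h)>0$ be the odds under $(\sigma,\tau^*)$. Observation 1 multiplies the odds by at most $3/4$, and observation 0 by at most 12.

First, $\sigma$ waits whenever $\rho\le1/300$. Give $\mathsf L$ weight 1 and let $v=1/(1-3\gamma/4)$ be the least cost there. Checking costs at least $1+\gamma v\ge v+1/5$. Waiting nine times, checking once and then waiting forever costs at most $v+(3/4)^9+28/300<v+1/5$.

Next, choose $j$ with $3\gamma^j/(1-\gamma)<0.98$, and suppose that $\rho(h)\le\rho_0:=12^{-j}/300$. Then $\sigma$ waits for the next $j$ stages whatever it observes. In $\mathsf R$, always choosing $\pi=1/100$ earns P2 at least
$$\frac{2.98(1-\gamma^j)}{1-\gamma}>\frac{2.98}{1-\gamma}-0.98.$$
The right side bounds what P2 can earn by choosing $\pi=1/2$ now. So $\tau^*$ chooses $1/100$ at $(h,\mathsf R)$, and observation 1 multiplies the odds by $3/200$.

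Finally, let P2 always choose $\pi=1/2$. With positive probability, play starts in $\mathsf R$ and an initial run of ones brings $\rho$ below $\rho_0$. The later observations define a random walk with equally likely steps $\ln(3/200)$ and $\ln12$. Its drift is negative, so with positive probability it never exceeds 0. On this event, induction shows that $\rho$ stays at most $\rho_0$, and $\sigma$ waits forever. □

## 5 Trading Optimality for Lighter Tails

An agent who gives up $\varepsilon$ in expected cost can have finite moments. We determine how large they must be.

**Theorem 5.** *Fix $p>1$ and let $\varepsilon\to0$. Every POSSPG has an $\varepsilon$-optimal strategy with $\sup_\tau\mathbb E[N^p]=O(\log^{p-1}(1/\varepsilon))$. In the two-room game with $\beta=1/100$, every $\varepsilon$-optimal strategy has $\sup_\tau\mathbb E[N^p]=\Omega(\log^{p-1}(1/\varepsilon))$.*

*Proof.* For the upper bound, consider the $k$-cutoff game of Tomášek *et al.* [2021], where P1 must play uniformly after stage $k$. It is a finite game with terminal costs at most $U$. Let $(\sigma^k,\tau^k)$ be a saddle point, and extend $\tau^k$ arbitrarily beyond stage $k$.

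A best response to $\tau^k$ in the full game costs at most $V$. By Lemma 1, cutting it off adds at most $U^2(1-1/U)^k$. Hence $\sigma^k$, followed by uniform play, is $\varepsilon$-optimal for some $k=O(\log(1/\varepsilon))$. Against any adversary it satisfies
$$\mathbb E[N^p]\le2^{p-1}\Big(k^{p-1}\mathbb E[N]+\mathbb E\big[((N-k)^+)^p\big]\Big).$$
Here $\mathbb E[N]\le V+\varepsilon$. The last expectation is bounded independently of $k$, because uniform play ends within each $\lceil2U\rceil$ stages with probability at least $1/2$.

For the lower bound, take $\varphi(t)=t$ and $\varepsilon\le\xi/2$. Lemma 3 gives $M(x)\ge W+1/2$. Put $t=\lfloor\log_8(1/(2\varepsilon))\rfloor$, and let $n$ be least with $2^n\ge2(t+1)$. By (3), all prefixes of $\omega^n$ shorter than $t$ are affordable. Lemma 4 gives
$$x(\omega^n_{<t})\ge1-4\varepsilon\sum_{j<t}8^j\ge\tfrac12.$$
By (2), $\mathbb P[N>t]\ge\beta/(8(t+1))$ against $\omega^n$. Hence $\mathbb E[N^p]=\Omega(t^{p-1})$. □

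In particular, the solutions of the $k$-cutoff two-room game have worst-case variance $\Theta(k)$. Solving to a greater depth makes the plan riskier.

A discounted solution can be repaired through the classical reading of $1-\gamma$ as a stopping probability.

**Proposition 3.** *Let $\gamma<1$ and $\sup_\tau J_\gamma(\sigma,\tau)\le D$. Let $\hat\sigma$ follow $\sigma$, but switch permanently to uniform play with probability $1-\gamma$ after each stage. Then $\sup_\tau J(\hat\sigma,\tau)\le(1+(1-\gamma)U)D$.*

*Proof.* The expected cost before the switch is $J_\gamma(\sigma,\tau)$. The switch precedes the end of play with probability $\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\mathbb P_{\sigma,\tau}[N>t]\le(1-\gamma)D$. After it, the expected cost is at most $U$. □

Thus $V_\gamma\le V\le(1+(1-\gamma)U)V_\gamma$. The discounted values converge linearly in $1-\gamma$, although the unrepaired strategies may all have infinite cost.

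## 6 Conclusion

With both a hidden state and an adversary, an optimal plan may guarantee no more about its duration than Markov's inequality does. Graph preservation yields a tail exponent above one, but that exponent can be arbitrarily close to one. In both classes, a discounted solution needs a fallback before it is used to reach a goal.

Our examples rely on observations that the adversary can influence. We leave open whether heavy tails also arise when blind pursuers chase an informed evader on an undirected graph, as in the benchmark of Tomášek *et al.* [2021].
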